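# The Lossy MDL/Maximum-Likelihood Dichotomy for Markov Codebooks of Unbounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Madiman, Harrison and Kontoyiannis studied memoryless sources and finitely many nested classes of i.i.d. codebooks. Under regularity conditions, they showed that the lossy Minimum Description Length (MDL) estimate settles in the simplest class containing the optimal codebook. We extend this to infinite hierarchies of Markov and context-tree codebooks, with the same penalty, exact distortion-ball probabilities, and no bound on the memory.

The alphabets are finite. We assume that the optimal reproduction process is a finite-order Markov chain, linked to the source by a memoryless backward channel, with a positivity and a rank condition. The source may have memory, and some reproduction letters may be unused.

For the same sources, the lossy maximum likelihood estimate over all Markov codebooks uses a number of parameters at least proportional to the sample size. If every letter is used and the order is bounded, this estimate is asymptotically normal. With probability tending to one it then misses any given class of codimension at least two. The same holds in codimension one under an explicit single-letter condition.

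## 1 Introduction

Let $\{X_n\}$ be a source with law $P$ on a finite alphabet $A$. Let $\hat A$ be a reproduction alphabet of size $m$, and let $\rho:A\times\hat A\to[0,\infty)$ be a distortion measure. Write
$$S_n=\sum_{i=1}^n\rho(x_i,y_i),\qquad B(x_1^n,D)=\{y_1^n:S_n\le nD\}.$$
Logarithms are natural. Kontoyiannis and Zhang [3] showed that codes at distortion level $D$ correspond to distributions $Q$ on reproduction strings, with idealized code-lengths
$$\mathcal L_n(Q)=-\log Q(B(X_1^n,D)).$$
We refer to $Q$ as a codebook.

Madiman, Harrison and Kontoyiannis [1] minimize $\mathcal L_n$ to obtain the lossy maximum likelihood estimate (LMLE), and add a penalty to obtain the lossy MDL estimate (LMDLE). They also define pseudo-estimates, based on a large deviations approximation to $\mathcal L_n$. Consistency is treated in [4].

Their main result, [1, Theorem 2], is proved in [2] using expansions from [5][6]. It concerns memoryless sources in the class $\mathbb S(D)$. For these sources $A=\hat A$, the optimal reproduction distribution $Q^*$ is unique, both $P$ and $Q^*$ have full support, and $D<D_{\max}=\min_yE\rho(X_1,y)$. We always take $D>D_{\min}=E\min_y\rho(X_1,y)$ as well.

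Given finitely many nested classes of i.i.d. codebooks, and under a technical condition, the theorem says that the LMDLE eventually stays in the first class containing $Q^*$. If that class is lower-dimensional, the pseudo-LMLE leaves it infinitely often. The corresponding statement for the LMLE itself is left unproved in [1].

Here the codebooks range over Markov chains of all orders. For the class $\mathbb M(D)$ of sources defined in Section 2, we prove both halves of the dichotomy, for the exact estimates as well as the pseudo-estimates. This class contains sources with memory, and sources whose optimal codebook omits letters.

In lossless compression, consistency of the penalty $\frac12\log n$ per parameter with no bound on the memory is due to Csiszár and Shields [7] for Markov orders. For context trees it is due to Garivier [9], following Csiszár and Talata [8]. Van Handel [10] proved uniform iterated-logarithm bounds for Markov likelihood ratios. Dumont [11] estimates hidden context trees of unbounded depth, using a penalty quadratic in the number of leaves.

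The lossy likelihood has no closed-form maximizer. Moreover, replacing it by its Chernoff bound loses $\frac12\log n$, which is the entire penalty for one step of the hierarchy. Our main estimate recovers this loss simultaneously for all trees.

## 2 Inference with Markov Codebooks

A *tree* $T$ is a finite set of words over $\hat A$, called leaves, such that every infinite past has exactly one suffix in $T$. The proper suffixes of leaves are its internal nodes. Let $h(T)$ be its depth and put $d(T)=(m-1)|T|$. There are at most $4^t$ trees with $t$ leaves, and each has depth at most $t-1$. Hence
$$h(T)+1\le d(T),\qquad \sum_Te^{-3d(T)}<1.\tag{1}$$

Let $\Theta_T$ be the compact set of stationary laws whose transition probabilities $\theta(\cdot|\text{past})$ depend only on the suffix of the past in $T$. Zero transitions are allowed. The full tree of depth $K$ gives the set $M_K$ of chains of order at most $K$, so $M_0$ is the i.i.d. simplex. Put
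$$\Theta=\bigcup_T\Theta_T,\qquad d(Q)=\min\{d(T):Q\in\Theta_T\}.$$

**Definition.** The source belongs to $\mathbb M(D)$ if there are $\lambda>0$ and $\alpha:A\to(0,\infty)$ such that
$$W(x|y)=\alpha(x)e^{-\lambda\rho(x,y)}\tag{2}$$
has the following properties.

i. $\sum_xW(x|y)\le1$ for all $y$. The letters for which equality holds are called *active*. There are at least two, and their rows $W(\cdot|y)$ are linearly independent.

ii. $\{X_n\}$ is the output of the memoryless channel $W$ with input $\{Y_n\}\sim Q^*$. Here $Q^*$ is a stationary finite-order Markov chain on the active letters, with all its transition probabilities positive.

iii. $E\rho(X_1,Y_1)=D$.

These are the usual optimality conditions of rate-distortion theory, in nondegenerate form. The following proposition relates them to the hypothesis of [1].

**Proposition 1.**

1. For a source in $\mathbb M(D)$, the marginal of $Q^*$ is the unique optimal reproduction distribution at every block length.
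2. A memoryless source in $\mathbb S(D)$ is in $\mathbb M(D)$, unless its rate-distortion function is affine near $D$.
3. Suppose that every block distribution of a stationary source is in $\mathbb S(D)$, and that the optimal reproduction distributions are the marginals of some $Q^*\in\Theta$. Then the source is in $\mathbb M(D)$.

Call a word active if all its letters are active. Let $\theta^*$ be the transition matrix of $Q^*$, and let $\delta$ be its smallest positive entry.

There is a smallest tree $T^*$ with $Q^*\in\Theta_{T^*}$. Its internal nodes are the words $w$ such that $\theta^*$ is nonconstant on the active pasts ending in $w$. Its depth $h^*$ is the order of $Q^*$.

## 3 Lossy MDL without a Bound on the Memory

Define
$$F_n(Q,t)=\log\sum_{y\in\hat A^n}Q(y)e^{-t(S_n(X_1^n,y)-nD)},\qquad \tilde{\mathcal L}_n(Q)=-\inf_{t\ge0}F_n(Q,t).$$
Then $0\le\tilde{\mathcal L}_n\le\mathcal L_n$. For i.i.d. $Q$, the quantity $\tilde{\mathcal L}_n$ is the criterion $nR(\hat P_n,\theta,D)$ of [1]; see [6].

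A *hierarchy* is a sequence $L_1\subset L_2\subset\cdots$ of weakly closed subsets of $\Theta$. Put $k(Q)=\min\{i:Q\in L_i\}$, with $\min\emptyset=\infty$. The hierarchy is *admissible* if, for some constant $c_0\ge0$,
$$d(Q)\le k(Q)+c_0\quad\text{for all }Q.$$
Three examples are:

- the *tree hierarchy*, $k(Q)=d(Q)$;
- the *order hierarchy*, $k(Q)=(m-1)m^{\operatorname{order}(Q)}$;
- any hierarchy inside a fixed $M_K$, with $K=0$ giving the setting of [1].

The LMDLE is
$$\hat Q_n^{\rm LMDL}\in\arg\min_{Q\in\Theta}\Big[\mathcal L_n(Q)+\tfrac12k(Q)\log n\Big].$$
The LMLE $\hat Q_n^{\rm LML}$ minimizes $\mathcal L_n$ over $\Theta$, or over $M_K$ when so specified. The pseudo-estimates use $\tilde{\mathcal L}_n$ instead.

Minimizers exist by compactness and lower semicontinuity. For the LMLE over $\Theta$, note that every stationary $n$-marginal is matched by a member of $M_{n-1}$. Any measurable choice of minimizers may be used.

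Our first result bounds the amount by which a tree can improve on the optimal codebook by fitting the data,
$$G_n(T)=\mathcal L_n(Q^*)-\min_{Q\in\Theta_T}\mathcal L_n(Q).$$
We abbreviate "with probability one" to "w.p.1".

**Theorem 1 (Overfitting bound).** For a source in $\mathbb M(D)$ there is a constant $C$ such that, eventually w.p.1, every tree $T$ satisfies
$$G_n(T)\le C\big[\log\log n+(h(T)+1)\,d(T)\big],\tag{3}$$
$$G_n(T)\le \frac{d(T)}2\log\Big(1+\frac n{d(T)}\Big)+Cd(T)+\log n.\tag{4}$$
The same holds with $\tilde{\mathcal L}_n$ in place of $\mathcal L_n$.

The time after which these bounds hold does not depend on $T$.

## 4 Examples: MDL vs. Maximum Likelihood

Both examples use Hamming distortion on $A=\hat A$. Their conclusions follow from Theorem 2 below.

**Example 1. Memoryless sources.** Let $P$ have full support and let $0<D<D_{\max}$. There is a unique $\zeta$, between zero and the second largest probability, such that $D=\sum_x\min\{P(x),\zeta\}-\zeta$. The classical solution of the rate-distortion problem is
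$$e^{-\lambda}=\frac{\zeta}{1-D},\qquad \alpha(x)=e^\lambda\min\{P(x),\zeta\},\qquad Q^*(y)=\frac{(P(y)-\zeta)_+}{1-D-\zeta}.$$
The matrix $W$ is invertible, and $y$ is active exactly when $P(y)\ge\zeta$. Thus $P\in\mathbb M(D)$ for all but at most $m-2$ values of $D$. In comparison, $P\in\mathbb S(D)$ requires $D<(m-1)\min_xP(x)$.

Outside these exceptional values, the LMDLE over all context trees is eventually i.i.d. w.p.1. The LMLE over the same family eventually has at least $cn$ parameters, for some $c>0$.

**Example 2. A source with memory.** Let $\{Y_n\}$ be a stationary finite-order chain with positive transitions. Form $\{X_n\}$ by changing each letter independently, with probability $D\in(0,1-1/m)$, to a uniformly chosen different letter. This source is in $\mathbb M(D)$.

The LMDLE eventually recovers the context tree of $\{Y_n\}$ w.p.1. For each fixed $K>h^*$, the LMLE over $M_K$ has order exactly $K$ with probability tending to one.

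## 5 The General Dichotomy Theorem

Suppose for the moment that all letters are active. Near $Q^*$, use the free transition probabilities as coordinates on $M_K$. We say that $L\subset M_K$ has *codimension at least $j$* at $Q^*$ if there is a finite union $\mathcal E$ of linear subspaces of codimension $j$ such that
$$\operatorname{dist}(\theta-\theta^*,\mathcal E)=o(|\theta-\theta^*|)\quad\text{as }\theta\to\theta^*\text{ in }L.$$
This includes $C^1$ submanifolds of codimension $j$.

By linear independence of the rows of $W$, we may choose $\chi:A\to\mathbb R$ with $E[\chi(X_1)|Y_1]=E[\rho(X_1,Y_1)|Y_1]$. Put
$$\tau=E\big[\rho(X_1,Y_1)\big(\rho(X_1,Y_1)-\chi(X_1)\big)\big].$$
In Example 2, $\chi\equiv D$ and $\tau=D(1-D)\ne0$.

**Theorem 2 (Dichotomy).** Suppose that the source belongs to $\mathbb M(D)$. The following statements hold for the exact estimates and for the pseudo-estimates.

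1. For any admissible hierarchy with $s^*=k(Q^*)<\infty$,
$$\hat Q_n^{\rm LMDL}\in L_{s^*}\quad\text{eventually w.p.1}.$$
Moreover, eventually w.p.1, the tree hierarchy selects exactly $T^*$ and the order hierarchy selects exactly $h^*$. If all letters are active, then $k(\hat Q_n^{\rm LMDL})=s^*$ eventually w.p.1 for any such hierarchy.

2. There is $c>0$ such that the LMLE over $\Theta$ satisfies
$$d(\hat Q_n^{\rm LML})\ge cn\quad\text{eventually w.p.1}.$$

3. Suppose that all letters are active, and fix $K\ge h^*$. Let $\hat\theta_n$ be the transition matrix of the LMLE over $M_K$. Then $\sqrt n(\hat\theta_n-\theta^*)$ has a centered Gaussian limit. Let $L\subset M_K$ be a closed set containing $Q^*$. If $L$ has codimension at least two at $Q^*$, or codimension at least one and $\tau\ne0$, then
$$\Pr\{\hat Q_n^{\rm LML}\in L\}\to0.$$
In particular, $\hat Q_n^{\rm LML}\notin L$ infinitely often w.p.1.

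With $K=0$, parts 1 and 3 give the three conclusions of [1, Theorem 2] and the missing conclusion for the exact LMLE. The extra condition $\tau\ne0$ enters only for the LMLE in codimension one. Section 6.7 treats i.i.d. codebooks for the exceptional sources in Proposition 1(2). We make no claim for sources whose optimal reproduction process has infinite memory.

Several ideas in the proof are borrowed. Excluding large trees by the Krichevsky–Trofimov bound [12] follows Garivier [9], and that bound is applied to hidden chains in [11]. We sharpen it by integrating the error of a test against the prior, in the manner of Schwartz [13]. The local analysis combines the forgetting method of Baum and Petrie [14] with the tilting argument of Bahadur and Ranga Rao [15]. General local limit theorems for inhomogeneous chains are developed in [16]; the case needed here is proved directly.

## 6 Proofs

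Positive constants $c,C$ may change from line to line. They do not depend on $n$ or $T$, and they depend on $K$ only where $K$ is declared fixed.

### 6.1 Proof of Proposition 1

Let $Y'$ be any reproduction of $X_1^n$ with $ES_n\le nD$. The rows of $W$ have mass at most one, so the log-sum inequality gives
$$I(X_1^n;Y')\ge H(X_1^n)+E\log W(X_1^n|Y')\ge H(X_1^n)+nE\log\alpha(X_1)-\lambda nD.\tag{5}$$
Equality holds exactly when the backward channel is $W^{\otimes n}$ and $ES_n=nD$. In that case $Y'$ is active, and independence of the active rows determines its law. This proves part 1.

For the other parts we use the standard optimality conditions [17, §2.5]. If the source distribution has full support and $D_{\min}<D<D_{\max}$, an optimal joint law has distortion $D$ and the form $Q(y)W(x|y)$. Here $W$ is as in (2), and its row sums are at most one, with equality on the support of $Q$.

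For part 2, only independence of the rows can fail. Suppose $\sum_yv(y)W(\cdot|y)=0$ with $v\ne0$. By (5), $Q^*+\epsilon v$ is optimal at its own distortion level for all small $|\epsilon|$. By uniqueness, this level is a nonconstant affine function of $\epsilon$. Thus (5) is attained on an interval around $D$, and the rate-distortion function is affine there.

For part 3, apply the optimality conditions at block length $n\ge2$, obtaining $\lambda_n$ and $\alpha_n:A^n\to(0,\infty)$. Let $\Xi=(e^{-\lambda_n\rho(x,y)})$. If $\Xi v=0$, adding $\epsilon v^{\otimes n}$ to the reproduction distribution changes neither the source marginal nor, since $n\ge2$, the distortion. Uniqueness therefore makes $\Xi$ invertible.

The row-sum equations now give $\alpha_n=\alpha^{\otimes n}$, where $\Xi^{\mathsf T}\alpha=\mathbf 1$, and positivity of $\alpha_n$ forces $\alpha>0$. So the backward channel is a memoryless channel $W_n$ of the form (2).

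The average of the $n$ one-letter marginals of the joint law has backward channel $W_n$ and distortion $D$. By the equality case of (5), $W_n$ is the backward channel of the one-letter problem. Hence it does not depend on $n$. ∎

### 6.2 Tilted distributions and word counts

Let $\mu_{Q,t}$ be the law on $\hat A^n$ proportional to $Q(y)e^{-tS_n(X_1^n,y)}$. Then
$$Q(B(X_1^n,D))=e^{F_n(Q,t)}E_{\mu_{Q,t}}\big[e^{t(S_n-nD)};\,S_n\le nD\big].\tag{6}$$
Put $\Gamma_n=-F_n(Q^*,\lambda)$ and $\Lambda_n(Q)=F_n(Q,\lambda)+\Gamma_n$. By (2),
$$e^{\Lambda_n(Q)}=\frac{\sum_yQ(y)W(X_1^n|y)}{P(X_1^n)},\qquad \mathcal L_n(Q)\ge\tilde{\mathcal L}_n(Q)\ge\Gamma_n-\Lambda_n(Q).\tag{7}$$

Given $K$, a word $s\in\hat A^K$ and a letter $b$, let
$$\nu_n(sb)=\#\{K<i\le n:Y_{i-K}^i=sb\},\qquad \nu_n(s)=\#\{K<i\le n:Y_{i-K}^{i-1}=s\}.$$
For each active $b$, choose $\phi_b:A\to\mathbb R$ with $\sum_xW(x|y)\phi_b(x)=\mathbf 1\{y=b\}$ for all active $y$. For an active word $w$ of length $K$ or $K+1$, define $\tilde\nu_n(w)$ by replacing each factor $\mathbf 1\{Y_i=b\}$ in $\nu_n(w)$ by $\phi_b(X_i)$. This is a function of the data, and its conditional mean given an active input string is $\nu_n(w)$.

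Define
$$\omega(u)=\sum_{a\in A}\omega_a(u),\qquad \omega_a(u)=\sum_{b,b'\text{ active}}\big[1-\cos u(\rho(a,b)-\rho(a,b'))\big].$$
The active rows are distinct, so $\omega(u)\ge cu^2$ near zero.

**Lemma 1.** Fix $x\in A^n$. Let $\mu$ be a law on $\hat A^n$ proportional to a product of nonnegative factors, each depending on at most $K+1$ consecutive coordinates. Call a site $\epsilon$-*free* if, given all other coordinates, each active letter has conditional probability at least $\epsilon$ there.

Suppose that each $a\in A$ occurs in $x$ at $pn$ or more $\epsilon$-free sites, and put $q=p\epsilon^2/(2K+2)$. Then
$$|E_\mu e^{\mathrm iuS_n}|\le e^{-qn\omega(u)},\qquad \operatorname{Var}_\mu S_n\ge cqn,\qquad \sup_z\mu\{z\le S_n\le z+1\}\le \frac{C}{\sqrt{qn}}.$$

*Proof.* The sites in one residue class modulo $K+1$ are conditionally independent given the others. At a free site $i$, the conditional characteristic function of $\rho(x_i,Y_i)$ has squared modulus at most $1-\epsilon^2\omega_{x_i}(u)$. In some residue class, the sum of $\omega_{x_i}(u)$ over free sites is at least $pn\omega(u)/(K+1)$. This proves the first bound, and letting $u\to0$ gives the second.

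The third follows from Esseen's inequality [18, Ch. III]. For any $u_0>0$, it bounds the probability of a unit interval by $C(u_0)\int_{-u_0}^{u_0}|E_\mu e^{\mathrm iuS_n}|\,du$. ∎

By the ergodic theorem, there is $p>0$ such that every source letter has frequency at least $2p$ eventually w.p.1. We work on this event.

### 6.3 The lossy likelihood near the optimum

In this subsection $K\ge h^*$ is fixed. We write $Q_\theta$ for the stationary order-$K$ chain on the active letters with transition matrix $\theta$ near $\theta^*$, and $F_n(\theta,t)$ for $F_n(Q_\theta,t)$.

**Lemma 2.** There are a positive definite matrix $H$, random vectors $Z_n$ and random variables $V_n$ with the following properties.

(a) $(Z_n,V_n)$ converges in law to a centered Gaussian $(Z,V)$, and $|Z_n|^2+V_n^2\le C\log\log n$ eventually w.p.1.

(b) W.p.1, for every sequence $\theta_n\to\theta^*$, with $w_n=\sqrt n(\theta_n-\theta^*)$,
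$$\mathcal L_n(Q^*)-\mathcal L_n(Q_{\theta_n})=w_n\cdot Z_n-\tfrac12w_n^{\mathsf T}Hw_n+o(1+|w_n|^2+V_n^2).$$
The same holds for $\tilde{\mathcal L}_n$.

(c) Eventually w.p.1,
$$cn\le\tilde{\mathcal L}_n(Q^*)\le\Gamma_n+C\log\log n,\qquad \mathcal L_n(Q^*)\le\Gamma_n+\tfrac12\log n+C\log\log n.$$

(d) The kernel of $\operatorname{Cov}Z$ has dimension at most one, and is trivial if $\tau\ne0$.

*Proof.* **Step 1: mixing.** For $\theta$ near $\theta^*$ and $t\in[0,2\lambda]$, every site is $\epsilon$-free under $\mu_{Q_\theta,t}$, for a fixed $\epsilon>0$. In either time direction this law is therefore an inhomogeneous order-$K$ chain with transitions at least $\epsilon$. By Doeblin's coupling it forgets its starting state geometrically fast, uniformly in $n$ and the data.

Consider a fixed number of bounded functions, each depending on $K+1$ consecutive coordinates. Their joint cumulant is $O(e^{-cl})$, where $l$ is the largest gap between their positions, because it would vanish if the two groups separated by that gap were independent. Summing over positions shows that joint cumulants of fixed order of additive functionals are $O(n)$.

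Derivatives of $F_n$ are sums of such cumulants, so those of order at most three are uniformly $O(n)$. Also $\partial_t^2F_n\ge cn$ by Lemma 1.

**Step 2: the gradient and Hessian at $(\theta^*,\lambda)$.** The law $\mu_{Q^*,\lambda}$ is the conditional law of $Y_1^n$ given $X_1^n$. Put
$$U_n^\circ=n^{-1/2}\nabla_\theta\log Q_\theta(Y_1^n)\big|_{\theta^*},\qquad V_n^\circ=n^{-1/2}\big(nD-S_n(X_1^n,Y_1^n)\big),$$
and let $U_n,V_n$ be their conditional expectations given $X_1^n$. Then $\nabla F_n(\theta^*,\lambda)=\sqrt n(U_n,V_n)$.

Extend the stationary pair $(X,Y)$ to negative times. Up to a bounded initial term, $\sqrt n(U_n^\circ,V_n^\circ)$ equals $\sum_{i=1}^nf_i$, where $f_i=f(X_i,Y_{i-K}^i)$ has mean zero.

Extending a window of observations on one side changes the conditional chain only through the law of its end block on that side. By Step 1, observations farther than $l$ from $i$ thus affect a conditional expectation of $f_i$ by $O(e^{-cl})$. Together with the mixing of $Q^*$, this shows that the terms of
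$$\xi_j=\sum_{i\in\mathbb Z}\Big(E[f_i|X_{-\infty}^j]-E[f_i|X_{-\infty}^{j-1}]\Big)$$
are $O(e^{-c|i-j|})$. The $\xi_j$ are bounded stationary ergodic martingale differences. Telescoping in $j$ gives
$$\sqrt n(U_n,V_n)=\sum_{j=1}^n\xi_j+O(1).$$

Sums of such differences obey the central limit theorem and the law of the iterated logarithm, with covariance $E\xi_1\xi_1^{\mathsf T}$ [19][20]. Hence $(U_n,V_n)$ converges in law, with its second moments, to a centered Gaussian $(U,V)$. Also $|U_n|^2+V_n^2\le C\log\log n$ eventually w.p.1.

Up to $O(1)$, the Hessian is $\sum_{i,j\le n}\operatorname{Cov}(f_i,f_j|X_1^n)$ plus a sum of $n$ conditional expectations of local functions. The covariances decay geometrically. By forgetting, we may replace the conditioning by $X_{-\infty}^\infty$ at cost $o(n)$. The ergodic theorem then gives a deterministic limit
$$\frac1n\nabla^2F_n(\theta^*,\lambda)\to\begin{pmatrix}-J&g\\g^{\mathsf T}&\sigma^2\end{pmatrix},\qquad\sigma^2>0,$$
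boundedly and w.p.1.

By (7), $\Lambda_n(Q_\theta)$ is a log-likelihood ratio. Taking expectations, the information identity and the law of total covariance give
$$J=\operatorname{Cov}U,\qquad g=\lim E[U_n^\circ V_n^\circ]-E[UV],\qquad \sigma^2=\lim E[(V_n^\circ)^2]-EV^2.\tag{8}$$

To see that $J>0$, let $\Psi_n=\tilde\nu_n(sb)-\theta^*(b|s)\tilde\nu_n(s)$. With input $Q_\theta$, its mean is $(n-K)Q_\theta(s)[\theta(b|s)-\theta^*(b|s)]$. Differentiating in a direction $v$ gives
$$(n-K)Q^*(s)v(b|s)=\sqrt n\,E[\Psi_n\,v\cdot U_n].$$
Since $E\Psi_n^2=O(n)$, Cauchy–Schwarz yields $v(b|s)^2\le Cv^{\mathsf T}Jv$ for all active $s,b$.

**Step 3: the pseudo-likelihood.** Let $\theta_n\to\theta^*$. By Step 1, the convex function $F_n(\theta_n,\cdot)$ is minimized at a point $t_n\to\lambda$ with $\sqrt n|t_n-\lambda|=O(|w_n|+|V_n|)$. For $z=\sqrt n(t-\lambda)$ of this order, Taylor's formula gives
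$$F_n(\theta_n,t)+\Gamma_n=w_n\cdot U_n-\tfrac12w_n^{\mathsf T}Jw_n+z(V_n+g\cdot w_n)+\tfrac12\sigma^2z^2+o(|w_n|^2+V_n^2).$$
Set $Z_n=U_n-gV_n/\sigma^2$ and $H=J+gg^{\mathsf T}/\sigma^2$. Minimizing in $z$ gives
$$\tilde{\mathcal L}_n(Q_{\theta_n})=\Gamma_n+\frac{V_n^2}{2\sigma^2}-w_n\cdot Z_n+\tfrac12w_n^{\mathsf T}Hw_n+o(|w_n|^2+V_n^2).$$
This proves (a), as well as (b) and the upper bound in (c) for $\tilde{\mathcal L}_n$. The lower bound in (c) follows from $F_n(\theta^*,0)=0$, $\partial_t^2F_n\ge cn$ and $t_n\to\lambda>0$.

**Step 4: the exact likelihood.** Under $\mu=\mu_{Q_{\theta_n},t_n}$, the variable $S_n-nD$ has mean zero, variance $(\sigma^2+o(1))n$, and higher cumulants $O(n)$. Its characteristic function $\varphi_n$ therefore satisfies $\varphi_n(u/\sqrt n)\to e^{-\sigma^2u^2/2}$.

Let $\mathbb G$ be the closed subgroup of $\mathbb R$ generated by the differences appearing in $\omega$. There are two cases.

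If $\mathbb G=\ell\mathbb Z$, then $\omega(u)\ge cu^2$ for $|u|\le\pi/\ell$. The variable $S_n-nD$ lies in a coset $z_n+\ell\mathbb Z$, where $z_n\in(-\ell,0]$ depends only on the data. By Fourier inversion, with Lemma 1 for domination, $\sigma\sqrt{2\pi n}\,\mu\{S_n-nD=z\}\to\ell$ uniformly over bounded $z$ in this coset. Put $\kappa_n=\ell e^{\lambda z_n}/(1-e^{-\lambda\ell})$.

If $\mathbb G=\mathbb R$, then $\omega(u)/u^2$ is bounded below on every bounded set. The same argument gives $\sigma\sqrt{2\pi n}\,E_\mu f(S_n-nD)\to\int f$ for continuous integrable $f$ with compactly supported Fourier transform. Indicators of bounded intervals can be sandwiched between such functions with arbitrarily close integrals, so the limit holds for them too. Put $\kappa_n=1/\lambda$.

In both cases, the last bound of Lemma 1 shows that values $S_n-nD<-R$ contribute $O(e^{-\lambda R/2}n^{-1/2})$ to the expectation in (6). Consequently
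$$\mathcal L_n(Q_{\theta_n})=\tilde{\mathcal L}_n(Q_{\theta_n})+\tfrac12\log(2\pi\sigma^2n)-\log\kappa_n+o(1).$$
The term $\log\kappa_n$ is bounded and does not depend on $\theta_n$. This completes (b) and (c).

**Step 5: nondegeneracy.** If $g\cdot v=0$, then $\operatorname{Var}(v\cdot Z)=v^{\mathsf T}Hv$. So the kernel of $\operatorname{Cov}Z$ meets $g^\perp$ trivially and has dimension at most one.

Suppose the kernel contains $v\ne0$, and scale $v$ so that $g\cdot v=\sigma^2$. Then $V=v\cdot U$, and (8) gives
$$E[V_n^\circ(V_n^\circ-v\cdot U_n^\circ)]\to0.\tag{9}$$
Write $V_n^\circ=V_n'+V_n''$, where
$$V_n'=n^{-1/2}\sum_i(D-\chi(X_i)),\qquad V_n''=n^{-1/2}\sum_i(\chi(X_i)-\rho(X_i,Y_i)).$$
The term $V_n'$ is a function of the data with bounded second moment. Its contribution to (9) is $E[V_n'(V_n-v\cdot U_n)]$, which tends to zero.

Given $Y$, the summands of $V_n''$ are independent and centered. Hence $E[V_n''U_n^\circ]=0$ and $E[V_n''V_n^\circ]=\tau$. Thus (9) forces $\tau=0$. ∎

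### 6.4 Bounds that are uniform over trees

Let $I_n$ be the number of inactive letters in $y_1^n$. Choose $\gamma\in(0,1]$ so that every inactive row of $W$ has mass at most $e^{-2\gamma}$. Form a channel $W'$ by multiplying these rows by $e^\gamma$ and giving their missing mass to a new output letter $\partial$. Set $\phi_b(\partial)=0$.

Define $\Lambda_n'$ by the first formula in (7), with $W'$ in place of $W$. This inserts the factor $e^{\gamma I_n}$ in the sum, so $\Lambda_n\le\Lambda_n'$.

For a transition matrix $\theta$ of order $K\ge h^*$ on $\hat A$, put
$$r(\theta)=\max\Big\{\big|\sqrt{\theta(b|s)}-\sqrt{\theta^*(b|s)}\big|:\ s\in\hat A^K\text{ active},\ b\in\hat A\Big\}.$$
When a tree $T$ is given, we write $d=d(T)$ and $K=\max\{h(T),h^*\}$.

**Lemma 3.** For every sufficiently small $\eta>0$ there is $C$ such that the following hold eventually w.p.1, simultaneously for all $T$ and all $Q\in\Theta_T$.

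(a) $\Lambda_n'(Q)\le\frac d2\log(1+n/d)+Cd+\log\log n$.

(b) $\Lambda_n(Q)\le C[\log\log n+(K+1)d]$.

(c) If $K\le\eta\log n$ and $Q$ has an order-$K$ transition matrix with $r(\theta)\ge n^{-1/4}$, then $\Lambda_n(Q)\le-n^{1/4}$.

*Proof.* **Step 1: mixtures.** Let $\mathsf M$ be any law on output sequences, and let $\mathcal T_n$ be events determined by the first $n$ letters. Splitting according to the first relevant $n$ gives
$$P\{\text{for some }n,\ \mathcal T_n\text{ holds and }\mathsf M(X_1^n)\ge uP(X_1^n)\}\le\frac1u\,\mathsf M\Big(\bigcup_n\mathcal T_n\Big).\tag{10}$$

Let $\bar Q_\theta$ be the chain with transition matrix $\theta$ whose first $K$ letters are uniform, and let $\bar P_\theta$ be its output through $W'$. Let $\pi_T$ be the product of Dirichlet$(\frac12,\dots,\frac12)$ priors over the leaves, and put $\mathsf M_T=\int\bar P_\theta\,d\pi_T$.

The Krichevsky–Trofimov bound [12] says that any i.i.d. probability of a string of length $l$ is at most $C(1+l)^{(m-1)/2}$ times its Dirichlet mixture probability. Apply it at each leaf $s$, visited $n_s$ times after time $K$. The initial block costs a factor $m^K\le C^d$. For $Q\in\Theta_T$ we obtain
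$$Q(y)\le C^d\prod_{s\in T}(1+n_s)^{(m-1)/2}\int\bar Q_\theta(y)\,d\pi_T(\theta).\tag{11}$$
By concavity, the product is at most $C^d(1+n/d)^{d/2}$. By (1) and (10), $\sup_{n,T}e^{-3d}\mathsf M_T(X_1^n)/P(X_1^n)$ is finite w.p.1. This proves (a), and hence (b) when $K>\eta\log n$.

Let $d_+$ be $m-1$ times the number of active leaves. Every other leaf has $n_s\le KI_n$. Since $d\le m^{K+1}$,
$$(1+KI_n)^d\le(K+1)^d\,d!\,\gamma^{-d}e^{\gamma(1+I_n)}\le C^{(K+1)d}e^{\gamma I_n}.$$
So (11) also gives
$$e^{\Lambda_n(Q)}\le C^{(K+1)d}\,n^{d_+/2}\,\frac{\mathsf M_T(X_1^n)}{P(X_1^n)}.\tag{12}$$
We will cancel the factor $n^{d_+/2}$ using events that are typical for $P$ but have small mass under $\mathsf M_T$.

**Step 2: concentration under an arbitrary codebook.** Let $N$ be a power of two and let $\beta=2\max_{b,x}|\phi_b(x)|\ge2$. Feed $W'$ with a chain having order-$K$ transition matrix $\theta$ and any initial law.

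For $u>0$, let $\mathcal G(u)$ be the event that the following hold for all $n<2N$, all active $w$ of length $K$ or $K+1$, all active $s$ of length $K$, and all $b\in\hat A$:

- (G1) $|\tilde\nu_n(w)-\nu_n(w)|\le\beta^{K+1}(u\sqrt N+I_n)$;
- (G2) $|\nu_n(sb)-\theta(b|s)\nu_n(s)|\le2u\sqrt N$;
- (G3) $\theta(b|s)\nu_n(s)\le2\nu_n(sb)+2u^2$;
- (G4) $I_n\le u^2$, unless $\partial$ occurs in $X_1^n$.

We claim that
$$\Pr(\mathcal G(u)^c)\le C^{K+1}e^{-\gamma u^2}.\tag{13}$$
We use the maximal Azuma–Hoeffding inequality in the following form. A martingale with at most $2N$ increments, each of conditional range at most $2a$, exceeds $2au\sqrt N$ in absolute value with probability at most $2e^{-u^2}$. This handles (G2).

For (G1), condition on $Y$. The summands of $\tilde\nu_n(w)$ are bounded by $(\beta/2)^{K+1}$ and are independent along each residue class modulo $K+1$. Their means are the summands of $\nu_n(w)$, except in at most $(K+1)I_n$ windows. Apply the inequality to each class.

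For (G3), apply the maximal inequality to the nonnegative supermartingale $\exp\{\frac12\theta(b|s)\nu_n(s)-\nu_n(sb)\}$. For (G4), note that given $Y$, each inactive input independently avoids $\partial$ with probability at most $e^{-\gamma}$. A union bound over words proves (13).

**Step 3: a test.** Take $\eta$ so small that, for large $N$,
$$(m\beta/\delta)^{K+1}\le N^{1/20}\quad\text{whenever }K\le\eta\log2N.\tag{14}$$
For these $K$, define $z>0$ by $\gamma z^2=2\log\log N+C_1(K+1)$, where $C_1$ is a large constant.

For $N\le n<2N$, let $\mathcal T_{n,K}$ be the event that $X_1^n$ contains no $\partial$ and that, for all active $s,b$,
$$\tilde\nu_n(s)\ge\tfrac12\delta^KN,\qquad|\tilde\nu_n(sb)-\theta^*(b|s)\tilde\nu_n(s)|\le4\beta^{K+1}z\sqrt N.$$

Under the true source $I_n=0$, and $\mathcal G(z)$ implies the second inequality. For the first, note that $\mathbf 1\{Y_{i-K}^{i-1}=s\}$ has conditional mean at least $\delta^K$ given $Y_1^{i-K-1}$. Azuma–Hoeffding along residue classes gives
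$$\nu_n(s)\ge(n-K)\delta^K-\beta^{K+1}z\sqrt N$$
for all $n<2N$ and active $s$, outside probability $C^{K+1}e^{-z^2}$. With (G1) and (14), this implies the first inequality for large $N$.

For large $C_1$, the failure probabilities are summable over $K$ and over $N=2^j$. Hence, eventually w.p.1, $\mathcal T_{n,K}$ holds for every $h^*\le K\le\eta\log n$.

Now take an arbitrary $\theta$. Put
$$\varepsilon=41(\beta/\delta)^{K+1}N^{-1/2},\qquad u=r(\theta)/\varepsilon.$$
Since $r(\theta)\le1$, we have $u\le(\delta/\beta)^{K+1}\sqrt N/41$. Suppose that $u\ge z$ and that both $\mathcal T_{n,K}$ and $\mathcal G(u)$ hold. By (G4), $I_n\le u^2\le u\sqrt N$. The errors in (G1) are then at most $2\beta^{K+1}u\sqrt N$, so $\nu_n(s)\ge\delta^KN/4$.

For active $b$, (G1), (G2) and $\mathcal T_{n,K}$ give
$$|\theta(b|s)-\theta^*(b|s)|\,\nu_n(s)\le10\beta^{K+1}u\sqrt N.$$
For inactive $b$, we have $\nu_n(sb)\le I_n$, so (G3) gives $\theta(b|s)\nu_n(s)\le4u^2$. Since $\theta^*(b|s)\ge\delta$ in the first case and $\theta^*(b|s)=0$ in the second,
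$$r(\theta)\le40(\beta/\delta)^{K+1}uN^{-1/2}=\tfrac{40}{41}r(\theta).$$
This is impossible, because $r(\theta)\ge z\varepsilon>0$.

Thus, when $u\ge z$, the union of the events $\mathcal T_{n,K}$ lies in $\mathcal G(u)^c$. By (13),
$$\bar P_\theta\Big(\bigcup_{N\le n<2N}\mathcal T_{n,K}\Big)\le C^{K+1}(\log N)^2e^{-\gamma r(\theta)^2/\varepsilon^2}.\tag{15}$$
This also holds when $u<z$, since the right side is then at least one if $C\ge e^{C_1}$.

**Step 4: proof of (b).** Under $\pi_T$, the vectors $\sqrt{\theta(\cdot|s)}$ are independent and uniform on the positive part of the unit sphere in $\mathbb R^m$. Hence $\pi_T\{r\le a\}\le(Ca)^{d_+}$ for every $a>0$, and
$$\int e^{-\gamma r^2/\varepsilon^2}d\pi_T=\int_0^\infty\pi_T\{r\le\varepsilon\sqrt{v/\gamma}\}\,e^{-v}dv\le(C\varepsilon\sqrt d)^{d_+}.$$
Integrating (15), and using $d\le m^{K+1}$, gives
$$\mathsf M_T\Big(\bigcup_{N\le n<2N}\mathcal T_{n,K}\Big)\le C^{(K+1)d}N^{-d_+/2}(\log N)^2.$$
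Apply (10) with threshold equal to $e^{3d}(\log N)^2$ times the right side. The resulting probabilities are summable over $T$ and $N=2^j$. By Borel–Cantelli, Step 3 and (12), eventually
$$e^{\Lambda_n(Q)}\le C^{(K+1)d}(\log n)^4$$
for all trees with $K\le\eta\log n$. This completes (b).

**Step 5: proof of (c).** Consider the grid of order-$K$ transition matrices with entries in $N^{-1}\mathbb Z$. By (14), it has at most $(N+1)^{N^{1/20}}$ points, and $\varepsilon\le41N^{-9/20}$.

For a grid point $\theta'$ with $r(\theta')\ge\frac12N^{-1/4}$, the bound (15) is at most $e^{-cN^{2/5}}$. Apply (10) with threshold $e^{-N^{1/3}}$, and sum over grid points, $K$ and $N$. Eventually w.p.1, all such points satisfy
$$\bar P_{\theta'}(X_1^n)\le e^{-N^{1/3}}P(X_1^n).$$

Given $\theta$, round the entries of $(N-m)\theta$ upward, divide by $N$, and assign the remaining mass in each row to one letter. This gives a grid point $\theta'\ge(1-m/N)\theta$ whose entries are within $m/N$ of those of $\theta$. Hence $r(\theta')\ge r(\theta)-\sqrt{m/N}$, and $Q(y)\le Cm^K\bar Q_{\theta'}(y)$ for strings of length less than $2N$.

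If $r(\theta)\ge n^{-1/4}$, it follows that $\Lambda_n(Q)\le\log(Cm^K)-N^{1/3}\le-n^{1/4}$ for large $n$. ∎

### 6.5 Proof of Theorem 1

We use Lemma 2(c) with order $h^*$. Together with (7), Lemma 3(a) gives (4) for both criteria, and Lemma 3(b) gives (3) for $\tilde{\mathcal L}_n$.

For $\mathcal L_n$, the same argument gives (3) with an extra $\frac12\log n$. This term is absorbed when $K>\eta\log n$, so suppose $K\le\eta\log n$.

If $r(\theta)\ge n^{-1/4}$, then Lemma 3(c) shows that $\mathcal L_n(Q)>\mathcal L_n(Q^*)$. We may therefore assume $r(\theta)<n^{-1/4}$, so that $\theta(b|s)\ge\delta/2$ for active $s,b$. Split the distortion ball according to whether $I_n>\sqrt n$.

By Lemma 3(a) and (14), the part with $I_n>\sqrt n$ has $Q$-probability at most
$$e^{-\Gamma_n+\Lambda_n'(Q)-\gamma\sqrt n}\le e^{-\Gamma_n}n^{-1/2}.$$

For the other part, tilt as in (6) with $t=\lambda$, and condition on the positions and values of the inactive letters. The conditional law has the product form of Lemma 1. Every site $i>K$ with no inactive letter within distance $K$ is $\epsilon$-free, where
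$$\epsilon=m^{-1}(\delta/2)^{K+1}e^{-\lambda\max\rho}.$$
At most $K+(2K+1)\sqrt n=o(n)$ sites are excluded. Lemma 1 therefore bounds the conditional probability of each unit interval for $S_n$ by $C^{K+1}n^{-1/2}$. Summing over these intervals with the weight in (6), and adding the first part, gives
$$Q(B(X_1^n,D))\le e^{-\Gamma_n}n^{-1/2}\big(1+C^{K+1}e^{\Lambda_n(Q)}\big).$$
Lemmas 2(c) and 3(b) now give (3). ∎

### 6.6 Proof of Theorem 2

The argument is the same for both criteria.

*Part 1.* Let $Q$ have $s^*<k=k(Q)<\infty$, and choose $T$ with $Q\in\Theta_T$ and $d=d(T)=d(Q)$. We show that, eventually and uniformly in $Q$,
$$G_n(T)<\tfrac12(k-s^*)\log n.\tag{16}$$
Put $u_n=\log n/\sqrt{\log\log n}$.

If $d\le u_n$, then $h(T)+1\le u_n$ and $d\le(1+s^*+c_0)(k-s^*)$. By (3),
$$G_n(T)\le C(k-s^*)(\log\log n+u_n),$$
which implies (16).

If $d>u_n$, then $k\ge d-c_0$ and (4) give
$$\tfrac12(k-s^*)\log n-G_n(T)\ge d\Big[\tfrac12\log\frac{u_n}2-C\Big]-\Big(1+\frac{s^*+c_0}2\Big)\log n.$$
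This is positive for large $n$, because $u_n\log u_n/\log n\to\infty$.

So $Q^*$ eventually has a strictly smaller penalized code-length than every $Q\notin L_{s^*}$. This proves the first assertion.

By admissibility, $L_{s^*}$ lies in a fixed $M_K$. The LMDLE has code-length at most $\Gamma_n+O(\log n)$. By (7) and Lemma 3(c), eventually each of its order-$K$ transition matrices satisfies
$$r(\theta)<n^{-1/4}.\tag{17}$$
If all letters are active, the LMDLE therefore converges to $Q^*$, and it eventually avoids the closed sets $L_i$ with $i<s^*$.

In general, suppose a tree $T$ lacks an internal node of $T^*$. Its transition matrices are then constant on a set of active pasts on which $\theta^*$ is not, so they violate (17) for large $n$. Hence the selected tree eventually contains all internal nodes of $T^*$. Together with $k(\hat Q_n^{\rm LMDL})\le s^*$, this identifies $T^*$ in the tree hierarchy and $h^*$ in the order hierarchy.

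*Part 2.* By Lemma 2(c), the distortion ball is eventually nonempty. Repeat one of its words periodically and choose the phase uniformly. This defines a member of $M_n$ that gives the ball probability at least $1/n$.

By Lemma 2(c) again, the LMLE thus improves on $Q^*$ by at least $cn-\log n$. By (4), the ratio $a=d(\hat Q_n^{\rm LML})/n$ eventually satisfies
$$\tfrac a2\log(1+1/a)+Ca\ge c/2.$$
So $a$ is bounded away from zero.

*Part 3.* The argument for (17) shows that $\hat\theta_n\to\theta^*$ w.p.1. Put $\hat w_n=\sqrt n(\hat\theta_n-\theta^*)$ and $w_n^0=H^{-1}Z_n$. Comparing these two points in Lemma 2(b) gives
$$(\hat w_n-w_n^0)^{\mathsf T}H(\hat w_n-w_n^0)\le o\big(1+|\hat w_n|^2+|w_n^0|^2+V_n^2\big).$$
Hence $\hat w_n=H^{-1}Z_n+o(1+|Z_n|+|V_n|)$ w.p.1, and $\hat w_n$ converges in law to $H^{-1}Z$.

When $\hat Q_n^{\rm LML}\in L$, we have $\operatorname{dist}(\hat w_n,\mathcal E)=o(|\hat w_n|)$. By tightness and the portmanteau theorem,
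$$\limsup_n\Pr\{\hat Q_n^{\rm LML}\in L\}\le\Pr\{H^{-1}Z\in\mathcal E\}.$$
By Lemma 2(d), under either hypothesis the support of $H^{-1}Z$ has larger dimension than each subspace in $\mathcal E$. The right side is therefore zero. By Fatou's lemma, the probability of eventually remaining in $L$ is zero as well. ∎

### 6.7 The remaining sources in $\mathbb S(D)$

Let $P\in\mathbb S(D)$ be memoryless, with dependent rows in $W$. We check that parts 1 and 3 of Theorem 2 still hold for i.i.d. codebooks, with the condition $\tau\ne0$ replaced by nonsingularity of $\operatorname{Cov}Z$.

Apart from the assertion about $\tau$, Lemma 2 used independence of the rows only to obtain $\omega\not\equiv0$ and $H>0$. The first follows from $D_{\min}<D_{\max}$. For the second, take $K=0$ in (8). Then $v^{\mathsf T}Hv=0$ implies
$$\sum_yv(y)W(\cdot|y)=0,\qquad \sum_{x,y}v(y)W(x|y)\rho(x,y)=0.$$
This makes $Q^*+\epsilon v$ optimal at level $D$, so $v=0$ by uniqueness.

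Next, $\tilde{\mathcal L}_n(Q)/n=R(\hat P_n,Q,D)$ is jointly lower semicontinuous in the empirical distribution $\hat P_n$ and in $Q$, being a supremum of continuous functions. The minimizers of $R(P,\cdot,D)$ are exactly the optimal reproduction distributions [6], and the minimum is $\lim\Gamma_n/n$. By Lemma 2(c), all four estimates therefore converge to $Q^*$ w.p.1.

Lemma 2(a) and (b) then bound their improvement over $Q^*$ by $O(\log\log n)$, which gives part 1. The proof of part 3 is unchanged. ∎
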